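# OPTIMAL OPERATING-LEVEL BRACKETS FOR CONFORMAL ANOMALY DETECTION UNDER CALIBRATION POISONING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A conformal anomaly detector needs its operating level, the fraction of normal inputs it accepts, controlled from both sides. When a fraction $\epsilon$ of the calibration data is poisoned, a recent analysis of trimmed quantiles at target level $1-\alpha$ gives a bracket of width $2\epsilon+4\alpha\epsilon^2$ plus sampling error. We determine the best possible guarantee of this kind, exactly and at every sample size. For any bracket of width at least $\epsilon/(1-\epsilon)$, the largest confidence attainable by any calibration rule is an explicit binomial expression, and a random choice between two adjacent order statistics attains it. No narrower bracket can be guaranteed with confidence above $1/2$. As consequences we obtain a bracket with no upward drift, a power guarantee with no separation condition, and the sharp constant in the sampling term. We then drop the assumption that $\epsilon$ is known and allow several samples, such as a poisoned stream and a clean reference. For any prescribed dependence of the bracket on the unknown rates, one explicit rule attains the smallest possible failure probability $\delta^\star$, up to a factor polylogarithmic in $1/\delta^\star$ when the number of samples is fixed.

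## 1 INTRODUCTION

Split conformal prediction turns anomaly scores into decisions by placing a threshold $\theta$ at an order statistic of $m$ calibration scores (Vovk et al., 2005). Let $F_P$ be the distribution function of normal scores. An attacker who contributes calibration points can push the operating level $F_P(\theta)$ in either direction. Low scores produce false alarms, and high scores silence the detector.

Anonymous (2027, Theorem 5) controls both effects for a trimmed-quantile rule called RCAD. If the contamination rate $\epsilon<1/2$ is known, then with probability at least $1-\delta$,

$$1-\alpha-2\epsilon-s-\tfrac2m\;\le\;F_P(\theta)\;\le\;1-\alpha+4\alpha\epsilon^2+s+\tfrac2m,\qquad s=\sqrt{\frac{\log(2/\delta)}{2m}}. \tag{1}$$

That paper gives no lower bound for competing rules. It also proposes a variant, RCAD-U, which uses a clean reference sample in place of $\epsilon$, but proves no bracket for it. We ask which brackets can be guaranteed by any rule at all.

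Sharper concentration inequalities do not settle this question. The two ends of a bracket are threatened by different attacks, and the attacker cannot mount both at full strength at once, so adding two one-sided error bounds is wasteful. An exact answer must solve the game between the defender and the attacker. It must also cover defenders who interpolate, look for gaps in the scores, or try to estimate the contamination. We show that none of these devices helps in the worst case, and then solve the game that remains.

**Contributions.**

- Every calibration rule is matched by a randomized order statistic, simultaneously for all brackets and all contamination rates (Lemma 4).
- We give the exact optimal confidence, and a rule attaining it, for every bracket that can be guaranteed with confidence above $1/2$ (Theorem 5). This strictly improves Eq. (1) and identifies the shortest bracket (Corollaries 6 and 7).
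- For several samples with unknown rates, one explicit quantity determines the optimal failure probability of any family of brackets, up to a logarithmic factor per additional sample (Theorem 10). This yields a two-sided guarantee in the setting of RCAD-U for every $\epsilon<1$ (Corollary 11).

Section 2 discusses earlier work. Section 3 presents the model, the rules and the results, and Sections 4 and 5 discuss their scope. The paper is theoretical and reports no experiments.

## 2 LITERATURE REVIEW

**Conformal prediction under contamination.** Barber et al. (2023) bound marginal miscoverage under Huber contamination by $\alpha/(1-\epsilon)$. Clarkson et al. (2024) and Bashari et al. (2025a) study contaminated calibration for prediction and for outlier detection, and Wang (2026) gives sharp marginal coverage bounds for fixed-threshold trimming. Mahmoudi and Liu (2026) show that any label-free rule with valid marginal type-I error can be disabled by high-scoring poison. Zhang et al. (2026) find the exact worst-case shift of the population quantile. They also bound finite-sample interval length under a density floor and $\epsilon<\alpha$, with a lower bound for split conformal that matches up to constants on a location submodel. Our main result holds for all rules, is exact at finite $m$, and needs no density condition.

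**Robust inference for quantiles.** The limiting width $\epsilon/(1-\epsilon)$ is not new: it is the width of the identification interval of Horowitz and Manski (1995). The critical value in Corollary 7 solves the equation that Imbens and Manski (2004) introduced for partially identified parameters. Yohai and Zamar (2004) compute the exact worst-case coverage of sign-test intervals for a contaminated median, and Lemma 3 is a calculation of the same kind. The closest exact optimality result is Huber (1968), who inverts the robust tests of Huber (1965) in a location model and minimizes the larger of two one-sided errors. Lemma 9 and Proposition 12 adapt his method. Theorem 5 concerns the total probability of leaving the bracket, with an unknown score distribution, and needs a different argument.

**Invariance, multiple samples, and adaptation.** For clean data, optimal equivariant quantile estimators are randomized order statistics (Zieliński, 2004). Yu and Chow (1991) and Malinovsky and Rinott (2011) study minimaxity of invariant procedures in related problems. Using Ramsey's theorem to make an arbitrary procedure depend only on order is an established technique, and the coloring in Lemma 4 follows Alon et al. (2019). Our second rule uses Fisher's product of p-values, whose asymptotic optimality is due to Littell and Folks (1971). Related problems include heterogeneous corruption rates (Chaudhuri et al., 2025), confidence intervals with unknown $\epsilon$ (Luo and Gao, 2024), and conformal calibration from trusted and synthetic samples (Bashari et al., 2025b).

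## 3 METHODOLOGY

### 3.1 SETUP AND THREAT MODEL

The detector is fixed, so we work directly with scores. Normal scores have law $P$ with continuous distribution function $F_P$. As in Anonymous (2027), the calibration scores $A_1,\dots,A_m$ are independent draws from the mixture (Huber, 1964)

$$Q=(1-\epsilon)P+\epsilon P_{\rm cont},$$

where $P_{\rm cont}$ is arbitrary. We allow any $\epsilon\in[0,1)$. Since $P_{\rm cont}$ may contain a copy of $P$, a guarantee at rate $\epsilon$ covers all smaller rates. Our lower bounds use only continuous $P_{\rm cont}$.

A *rule* is any measurable, possibly randomized, map from the scores to a threshold $\theta\in[-\infty,\infty]$. Scores above $\theta$ are flagged. For $0<a<b<1$, define the *confidence* of a rule and the optimal confidence by

$$C_\theta(a,b,\epsilon)=\inf_{P,\,P_{\rm cont}}\mathbb P\,[\,a\le F_P(\theta)\le b\,],\qquad V_m(a,b,\epsilon)=\sup_\theta C_\theta(a,b,\epsilon).$$

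Equation (1) is a lower bound on $V_m$ for one choice of $[a,b]$.

For unknown rates we use a more general model with $K$ independent samples. Sample $k$ has $m_k$ independent draws from $(1-\epsilon_k)P+\epsilon_kH_k$, with $H_k$ arbitrary. Let $N_k(t)$ count its scores at or below $t$, and write $N(t)=(N_1(t),\dots,N_K(t))$.

A *specification* is a nonempty set $E\subseteq[0,1]^K$ of possible rate vectors, together with endpoints
$$0<a(\boldsymbol\epsilon)\le1-\alpha\le b(\boldsymbol\epsilon)<1\qquad(\boldsymbol\epsilon\in E).$$
The rule knows the specification but not the true $\boldsymbol\epsilon$. Its *failure probability* is the supremum of $\mathbb P[F_P(\theta)\notin[a(\boldsymbol\epsilon),b(\boldsymbol\epsilon)]]$ over $\boldsymbol\epsilon\in E$, $P$ and $H_1,\dots,H_K$. We write $\delta^\star$ for the infimum of this quantity over all rules.

### 3.2 TWO CALIBRATION RULES

Let $A_{(1)}\le\dots\le A_{(m)}$ be the sorted scores and $B_j(z)=\mathbb P[\mathrm{Bin}(m,z)\ge j]$. For $c\in[0,\epsilon]$, put

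$$g_j(c)=B_j\big((1-\epsilon)b+c\big)-B_j\big((1-\epsilon)a+c\big). \tag{2}$$

This is the probability that $A_{(j)}$ meets the bracket when poison of mass $c$ lies below it and the rest lies above it. For real $t\in[1,m]$, define $g_t$ by linear interpolation between consecutive integers.

**Definition 1 (Adjacent-rank rule, known budget).** Choose $t^\star\in[1,m]$ maximizing $\min\{g_t(0),g_t(\epsilon)\}$. Output $A_{(\lceil t^\star\rceil)}$ with probability $t^\star-\lfloor t^\star\rfloor$, and $A_{(\lfloor t^\star\rfloor)}$ otherwise.

Both functions of $t$ are piecewise linear, so calibration requires $O(m)$ binomial tails and a sort.

**Definition 2 (Tail-comparison rule, unknown rates).** Given a specification, set
$$u_k(\boldsymbol\epsilon)=(1-\epsilon_k)a(\boldsymbol\epsilon)+\epsilon_k,\qquad v_k(\boldsymbol\epsilon)=(1-\epsilon_k)b(\boldsymbol\epsilon).$$
For a count vector $x\in\prod_k\{0,\dots,m_k\}$, let

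$$L(x)=\sup_{\boldsymbol\epsilon\in E}\prod_{k=1}^K\mathbb P[\mathrm{Bin}(m_k,u_k(\boldsymbol\epsilon))\ge x_k],\qquad U(x)=\sup_{\boldsymbol\epsilon\in E}\prod_{k=1}^K\mathbb P[\mathrm{Bin}(m_k,v_k(\boldsymbol\epsilon))\le x_k].$$

Output $\theta=\inf\{t:L(N(t))\le U(N(t))\}$.

Here $L(N(t))$ measures how plausible it is that $t$ is too low, and $U(N(t))$ how plausible it is that $t$ is too high. The first is nonincreasing in $t$ and the second is nondecreasing, so binary search over the pooled scores finds the crossing. Each step requires two maximizations over $E$. The rule does not take $\delta$ as input.

### 3.3 ANALYSIS

Appendix A proves each statement below. For a probability vector $\pi$ on $\{1,\dots,m\}$, the *rank rule* $\pi$ outputs $A_{(J)}$ with $J\sim\pi$ independent of the data. Write $g_\pi=\sum_j\pi_jg_j$.

**Lemma 3 (Confidence of a rank rule).** *For every $\pi$, $\;C_\pi(a,b,\epsilon)=\min_{0\le c\le\epsilon}g_\pi(c)$.*

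**Lemma 4 (Reduction to ranks).** *For every rule $\theta$ on $m$ scores there is a single rank rule $\pi$ such that $C_\theta(a,b,\epsilon)\le C_\pi(a,b,\epsilon)$ for all $0<a<b<1$ and all $\epsilon\in[0,1)$.*

The lemmas give $V_m=\max_\pi\min_cg_\pi(c)$. The defender chooses a distribution over ranks, and the attacker chooses how to split the poison. Our main result solves this game.

**Theorem 5 (Exact optimal bracket on the operating level).** *Let $m\ge1$, $\epsilon\in[0,1)$ and $0<a<b<1$.*

*(i) If $b-a\ge\epsilon/(1-\epsilon)$, the adjacent-rank rule has the largest confidence of all rules, and*

$$V_m(a,b,\epsilon)=\max_{1\le t\le m}\min\{g_t(0),g_t(\epsilon)\}=\min_{0\le\lambda\le1}\mathrm{TV}\big(M_{\lambda,a},M_{\lambda,b}\big). \tag{3}$$

*Here $\mathrm{TV}$ is total variation distance and $M_{\lambda,z}$ is the mixture*
$$M_{\lambda,z}=\lambda\,\mathrm{Bin}\big(m,(1-\epsilon)z\big)+(1-\lambda)\,\mathrm{Bin}\big(m,(1-\epsilon)z+\epsilon\big).$$

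*(ii) For any bracket, let $r=1+\big\lfloor\epsilon/\big((1-\epsilon)(b-a)\big)\big\rfloor$. Then $V_m(a,b,\epsilon)\le1/r$ for every $m$, and $V_m(a,b,\epsilon)\to1/r$ as $m\to\infty$.*

*Consequently, for $\delta<1/2$, some rule guarantees $[a,b]$ with probability $1-\delta$ if and only if $b-a>\epsilon/(1-\epsilon)$ and the expression in Eq. (3) is at least $1-\delta$.*

The next two statements make the size of the optimal bracket explicit.

**Corollary 6 (Closed-form bracket and power).** *Let $s$ be as in Eq. (1), let $b\in(0,1)$, and suppose $a=b-(\epsilon+2s)/(1-\epsilon)>0$. Then $V_m(a,b,\epsilon)\ge1-\delta$, and the fixed rank $j=\lceil m((1-\epsilon)b-s)\rceil$ already achieves this confidence. For $b=1-\alpha$, with probability at least $1-\delta$ this rank satisfies*

$$1-\alpha-\frac{\epsilon+2s}{1-\epsilon}\;\le\;F_P(\theta)\;\le\;1-\alpha \tag{4}$$

*and has at least the power of the clean threshold $F_P^{-1}(1-\alpha)$ against every anomaly distribution.*

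**Corollary 7 (Shortest bracket).** *Fix $b\in(0,1)$ and $\delta\in(0,1/2)$. Let $\epsilon=\epsilon_m$ converge to a limit below $b/(1+b)$. Put $p=(1-\epsilon)b$ and $\sigma=\sqrt{p(1-p)/m}$, and suppose $\epsilon/\sigma\to\kappa\in[0,\infty]$. Then*

$$\inf\{b-a:V_m(a,b,\epsilon)\ge1-\delta\}=\frac{\epsilon+2z\sigma}{1-\epsilon}+o(m^{-1/2}), \tag{5}$$

*where $z$ solves $\Phi(z+\kappa)-\Phi(-z)=1-\delta$ and $\Phi$ is the standard normal distribution function.*

The constant $z$ equals $\Phi^{-1}(1-\delta/2)$ when $\epsilon\ll m^{-1/2}$, and falls to $\Phi^{-1}(1-\delta)$ when $\epsilon\gg m^{-1/2}$. In the second regime a given attack threatens only one end of the bracket.

**Remark 8 (Comparison with the trimmed rule).** Suppose the bracket in Eq. (1) lies inside $(0,1)$. Then $2\epsilon+2s<1$, which implies $(\epsilon+2s)/(1-\epsilon)\le2\epsilon+2s$. Corollary 6 with $b=1-\alpha+s$ therefore improves both endpoints strictly. For example, take $\alpha=\epsilon=0.1$, $\delta=0.05$ and $m=3200$. Equation (1) gives $[0.675,0.929]$ and Eq. (4) gives $[0.735,0.900]$. The leading terms of Eq. (5) put the optimum near $[0.764,0.900]$.

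We now turn to unknown rates. The rank rule in Lemma 4 does not depend on $\epsilon$, so estimating $\epsilon$ from a single sample cannot improve any worst-case bracket. Additional samples can, and we analyze them through tests on counts.

For a rule on $K$ samples, let $\delta_-(a,\boldsymbol\epsilon)$ and $\delta_+(b,\boldsymbol\epsilon)$ be the worst-case probabilities of $F_P(\theta)<a$ and of $F_P(\theta)>b$ at rates $\boldsymbol\epsilon$.

**Lemma 9 (Thresholds and tests).** *Fix $0<a\le b<1$ and rate vectors $\boldsymbol\epsilon,\boldsymbol\epsilon'$. Put $u_k=(1-\epsilon_k)a+\epsilon_k$ and $v_k=(1-\epsilon_k')b$. Let $X$ and $Y$ each have independent coordinates, with $X_k\sim\mathrm{Bin}(m_k,u_k)$ and $Y_k\sim\mathrm{Bin}(m_k,v_k)$.*

*(i) Let $D$ be a coordinatewise upward-closed set of count vectors, possibly random but independent of the data and of $X,Y$. The rule $\theta=\inf\{t:N(t)\in D\}$ has $\delta_-(a,\boldsymbol\epsilon)\le\mathbb P[X\in D]$ and $\delta_+(b,\boldsymbol\epsilon')\le\mathbb P[Y\notin D]$.*

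*(ii) For every rule there is a $[0,1]$-valued function $\phi$, depending only on the coordinates in $I=\{k:u_k<v_k\}$, with $\mathbb E\phi(X)\le\delta_-(a,\boldsymbol\epsilon)$ and $\mathbb E[1-\phi(Y)]\le\delta_+(b,\boldsymbol\epsilon')$.*

**Theorem 10 (Brackets at unknown rates).** *For any specification and any sample sizes, let $\rho=\max_x\min\{L(x),U(x)\}$. The failure probability $\delta_{\rm TC}$ of the tail-comparison rule satisfies*

$$\frac\rho2\;\le\;\delta^\star\;\le\;\delta_{\rm TC}\;\le\;2\rho\sum_{i=0}^{K-1}\frac{\log^i(1/\rho)}{i!}. \tag{6}$$

No convexity or regularity is required of $E$, $a$ or $b$. With two samples, any specification that some rule meets with failure probability $\delta\le1/2$ is met by the tail-comparison rule with failure probability at most $4\delta(1+\log(1/(2\delta)))$. This includes any specification met by RCAD-U. Here is one concrete choice.

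**Corollary 11 (Clean reference, no contamination parameter).** *Take $n$ clean reference scores and $m$ calibration scores, and let $\alpha\le1/4$. Choose $\Lambda>0$ with $2(1+\Lambda)e^{-\Lambda}\le\delta$. Suppose $r_{\rm ref}=\sqrt{2\Lambda/n}$ and $r_{\rm cal}=\sqrt{\Lambda/(2m)}$ are both less than $\sqrt\alpha$. One tail-comparison rule satisfies, for every $\epsilon\in[0,1)$, with probability at least $1-\delta$,*

$$\max\Big\{(\sqrt\alpha-r_{\rm ref})^2,\ \frac{(\sqrt\alpha-r_{\rm cal})^2-\epsilon}{1-\epsilon}\Big\}\le1-F_P(\theta)\le\min\Big\{(\sqrt\alpha+r_{\rm ref})^2,\ \frac{(\sqrt\alpha+r_{\rm cal})^2}{1-\epsilon}\Big\}. \tag{7}$$

*Conversely, any specification for these two samples that has $a\ge1-4\alpha$ at $\epsilon=0$ and includes some rate $\epsilon\ge4\alpha$ has $\delta^\star\ge(1-4\alpha)^n/4$, whatever the value of $m$.*

For small $\alpha$ and $\delta$, a reference of size of order $\log(1/\delta)/\alpha$ is therefore necessary and sufficient to keep type-I error of order $\alpha$ at all rates. When the rates are known, the two one-sided errors can be optimized exactly.

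**Proposition 12 (Several samples with known rates).** *In Lemma 9 take $\boldsymbol\epsilon'=\boldsymbol\epsilon$. Set $w_k=\log\frac{v_k(1-u_k)}{u_k(1-v_k)}$ for $k\in I$ and $w_k=0$ otherwise. For every rule there is an independent random cutoff $Z$, taking at most two values, such that the weighted quantile $\inf\{t:\sum_kw_kN_k(t)\ge Z\}$ has no larger $\delta_-$ and no larger $\delta_+$.*

In particular, a sample with $\epsilon_k\ge(1-\epsilon_k)(b-a)$ cannot improve this pair of errors, however large it is.

## 4 DISCUSSION

With a known budget, a practitioner can state the tolerable range of false alarm rates and read the best attainable confidence from Eq. (3). If that confidence is too low, no other processing of the same scores will raise the distribution-free guarantee. Without a budget, the practitioner can state a range for each possible attack strength, and $\rho$ measures whether those demands are compatible.

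The results have three limits. First, optimality is in the worst case over continuous score laws, so parametric knowledge of $P$ could permit shorter brackets. Second, the model does not include an attacker who inspects the clean sample and chooses which points to delete. Third, Theorem 10 is not exact. Its bounds differ by a factor of order $\log^{K-1}(1/\rho)$, which makes it most informative when there are few samples.

## 5 CONCLUSION

Under Huber poisoning of the calibration set, every bracket on the operating level that can be guaranteed with confidence above $1/2$ is optimally guaranteed by a random choice between two adjacent order statistics. The optimal confidence is an explicit binomial expression at every sample size. With unknown rates and a fixed number of samples, comparing two products of binomial tails is optimal up to logarithmic factors in the failure probability.

## A PROOFS

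Besides the central limit theorem, the minimax theorem for finite games and the Neyman–Pearson lemma, we use three published results.

- **Ramsey (1930).** If the $d$-element subsets of $\mathbb N$ are colored with finitely many colors, some infinite set has all its $d$-element subsets of one color.
- **Prékopa (1973).** The convolution of two integrable log-concave functions on $\mathbb R$ is log-concave.
- **Hoeffding (1963).** If $W\sim\mathrm{Bin}(m,z)$ and $s\ge0$, each of $\mathbb P[W\ge m(z+s)]$ and $\mathbb P[W\le m(z-s)]$ is at most $e^{-2ms^2}$.

We also use the monotone likelihood ratio of the binomial family: for $0<u<v<1$, the ratio of the $\mathrm{Bin}(m,v)$ mass function to the $\mathrm{Bin}(m,u)$ mass function is strictly increasing. For $z\in(0,1)$, let $q_z=F_P^{-1}(z)$ and $\bar q_z$ be the smallest and largest solutions of $F_P(t)=z$.

### A.1 PROOF OF LEMMA 3

The bracket holds exactly when $q_a\le\theta\le\bar q_b$. Put $c=\epsilon P_{\rm cont}(-\infty,q_a)$ and $c'=\epsilon P_{\rm cont}(-\infty,\bar q_b]$, so that $0\le c\le c'\le\epsilon$. The score $A_{(j)}$ lies in a left half-line exactly when at least $j$ scores do. Hence

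$$\mathbb P[q_a\le A_{(j)}\le\bar q_b]=B_j((1-\epsilon)b+c')-B_j((1-\epsilon)a+c)\ge g_j(c).$$

For any $c\in[0,\epsilon]$, equality holds for all $j$ if $\epsilon P_{\rm cont}$ has mass $c$ below $q_a$ and its remaining mass above $\bar q_b$. Averaging over $j\sim\pi$ proves the lemma. □

### A.2 PROOF OF LEMMA 4

*Step 1: a set on which the rule depends only on order.* Associate with each $i\in\mathbb N$ the cell $(i,i+1)$. For an $m$-element set $S\subset\mathbb N$, draw one uniform point independently from each of its cells, and give these points to the rule in uniformly random order. For an integer $t\notin S$, let $\psi(S,t)$ be the resulting probability that $\theta\le t$.

Fix $\eta>0$. Color each set $Z=\{z_0<\dots<z_m\}\subset\mathbb N$ by the vector
$$\big(\lfloor\psi(Z\setminus\{z_i\},z_i)/\eta\rfloor\big)_{i=0}^m.$$
There are finitely many colors, so Ramsey's theorem gives an infinite monochromatic set $M$.

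Choose $t_0<s_1<t_1<\dots<s_m<t_m$ in $M$ and put $G(i)=\psi(\{s_1,\dots,s_m\},t_i)$. Then $G$ is nondecreasing with values in $[0,1]$. Since $M$ is monochromatic,

$$\big|\psi(S,t)-G\big(|\{i\in S:i<t\}|\big)\big|\le\eta\qquad\text{for all }S\subset M,\ |S|=m,\ t\in M\setminus S. \tag{8}$$

The increments of $G$ sum to at most 1. Choose a probability vector $\pi^\eta$ with $\pi^\eta_j\ge G(j)-G(j-1)$ for $1\le j\le m$. It depends only on the rule and on $\eta$.

*Step 2: a hard instance on these cells.* Fix $a,b,\epsilon$, a value $c\in[0,\epsilon]$, numbers $a'\in(0,a)$ and $b'\in(b,1)$, and an integer $J$. Within $M$, choose $J$-element sets and two points in the order $M_1<t_-<M_2<t_+<M_3$. Let $W_i$ be the uniform law on the union of the cells of $M_i$, and set

$$P=a'W_1+(b'-a')W_2+(1-b')W_3,\qquad\epsilon P_{\rm cont}=cW_1+(\epsilon-c)W_3.$$

Then $F_P(t_-)=a'<a$ and $F_P(t_+)=b'>b$. So the bracket can hold only if $t_-<\theta\le t_+$.

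Let $N_-\le N_+$ count the scores below $t_-$ and $t_+$. They are binomial with success probabilities $(1-\epsilon)a'+c$ and $(1-\epsilon)b'+c$. Every cell has $Q$-mass at most $1/J$, so the probability that two scores share a cell is at most $\binom m2/J$.

Conditionally on the cells being distinct and forming a set $S$, the sample has exactly the law used to define $\psi(S,\cdot)$. Apply Eq. (8) at $t_-$ and $t_+$, and note that $G(N_+)-G(N_-)\ge0$ always. This gives

$$\begin{aligned}C_\theta(a,b,\epsilon)&\le\mathbb E[G(N_+)-G(N_-)]+2\eta+\tbinom m2/J\\&\le\sum_{j=1}^m\pi_j^\eta\big[B_j((1-\epsilon)b'+c)-B_j((1-\epsilon)a'+c)\big]+2\eta+\tbinom m2/J.\end{aligned}$$

*Step 3: limits.* Let $J\to\infty$, $a'\uparrow a$ and $b'\downarrow b$. We obtain $C_\theta(a,b,\epsilon)\le g_{\pi^\eta}(c)+2\eta$ for all $a,b,\epsilon,c$. By compactness, $\pi^\eta$ converges to some $\pi$ along a sequence $\eta\to0$. Thus $C_\theta(a,b,\epsilon)\le\min_cg_\pi(c)$ for all $a,b,\epsilon$, and Lemma 3 completes the proof. □

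### A.3 PROOF OF THEOREM 5

Write $x_0=(1-\epsilon)a$, $y_0=(1-\epsilon)b$, $x_1=x_0+\epsilon$, $y_1=y_0+\epsilon$ and $\ell=y_0-x_0$. The four points $x_0,x_1,y_0,y_1$ lie in $(0,1)$. Lemmas 3 and 4 give

$$V_m=\max_\pi\min_{0\le c\le\epsilon}g_\pi(c)\le\bar V:=\max_\pi\min\{g_\pi(0),g_\pi(\epsilon)\}. \tag{9}$$

**Part (i).** The hypothesis says that $x_1\le y_0$.

*Step 1: best responses occupy adjacent ranks.* For $\lambda\in[0,1]$ and $0\le j\le m+1$, let
$$d_j(\lambda)=\lambda g_j(0)+(1-\lambda)g_j(\epsilon).$$
Then $d_0=d_{m+1}=0$, and $d_j>0$ for the other indices. Let $\beta_z$ be the $\mathrm{Bin}(m,z)$ mass function. Since $B_j(z)-B_{j+1}(z)=\beta_z(j)$,

$$d_{j+1}-d_j=M_{\lambda,a}(j)-M_{\lambda,b}(j).$$

With $\Gamma_z=\beta_z/\beta_{y_0}$, this becomes

$$\frac{d_{j+1}-d_j}{\beta_{y_0}(j)}=\lambda\big[\Gamma_{x_0}(j)-1\big]+(1-\lambda)\big[\Gamma_{x_1}(j)-\Gamma_{y_1}(j)\big].$$

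The first expression in square brackets is strictly decreasing in $j$ because $x_0<y_0$. The second is strictly decreasing because $x_1\le y_0\le y_1$, with at least one inequality strict.

Hence $d_j$ rises strictly, has at most one flat step, and then falls strictly. Its maximizers are one index or two adjacent indices. Its maximum is the sum of its positive increments, so

$$\max_jd_j(\lambda)=\mathrm{TV}(M_{\lambda,a},M_{\lambda,b}). \tag{10}$$

*Step 2: the game against the two extreme attacks.* The finite game defining $\bar V$ has a saddle point $(\pi^\star,\lambda^\star)$, and $\bar V=\min_\lambda\max_jd_j(\lambda)$. By Eq. (10), this is the last expression in Eq. (3).

The vector $\pi^\star$ is supported on the maximizers of $d_j(\lambda^\star)$, hence on at most two adjacent ranks. Mixtures of adjacent ranks give exactly the functions $g_t$. Therefore $\bar V=\max_t\min\{g_t(0),g_t(\epsilon)\}$.

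*Step 3: splitting the poison does not help.* We have $B_j'(z)=m\binom{m-1}{j-1}z^{j-1}(1-z)^{m-j}$, which is log-concave on $(0,1)$. For $j<m$, a mixture of $B_j'$ and $B_{j+1}'$ has the form

$$z^{j-1}(1-z)^{m-j-1}\big(c_1(1-z)+c_2z\big),\qquad c_1,c_2\ge0,$$

and is also log-concave. Thus for each $t$ there is a log-concave density $f_t$, extended by zero outside $(0,1)$, with

$$g_t(c)=\int_{x_0+c}^{y_0+c}f_t(z)\,dz.$$

This is a convolution of $f_t$ with the indicator of an interval, so it is log-concave in $c$. Its minimum over $[0,\epsilon]$ is therefore at an endpoint. By Lemma 3, the adjacent-rank rule has confidence $\bar V$. Together with Eq. (9), this proves (i).

**Part (ii).** Here $r=1+\lfloor\epsilon/\ell\rfloor$, so $0,\ell,\dots,(r-1)\ell$ all lie in $[0,\epsilon]$. For any $\pi$, telescoping gives

$$\sum_{i=0}^{r-1}g_\pi(i\ell)=\sum_j\pi_j\big[B_j(x_0+r\ell)-B_j(x_0)\big]\le1.$$

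Hence $V_m\le1/r$.

For the limit, put $h=(\epsilon+\ell)/(r+1)$ and $p_i=x_0+ih$. Since $r\ell>\epsilon$, we have $h<\ell$. Each window $[x_0+c,y_0+c]$ lies in $[p_0,p_{r+1}]$. The grid point $p_i$ nearest its midpoint lies inside it, at distance at least $(\ell-h)/2$ from both ends. In particular $1\le i\le r$. Hoeffding's inequality gives
$$g_{\lceil mp_i\rceil}(c)\ge1-2e^{-m(\ell-h)^2/2}.$$
Using rank $\lceil mp_i\rceil$ with $i$ uniform on $\{1,\dots,r\}$ therefore has confidence at least $(1-2e^{-m(\ell-h)^2/2})/r$, which tends to $1/r$.

Finally, $b-a\le\epsilon/(1-\epsilon)$ implies $r\ge2$. Combined with (i), this proves the last assertion of the theorem. □

### A.4 PROOF OF COROLLARY 6

Put $y=(1-\epsilon)b$. Since $a>0$, we have $0<y-s<1$, so $1\le j\le m$. Moreover,
$$Q(-\infty,q_a)\le(1-\epsilon)a+\epsilon=y-2s,\qquad Q(-\infty,q_b]\ge y.$$
The event $A_{(j)}<q_a$ requires at least $m(y-s)$ scores below $q_a$. The event $A_{(j)}>q_b$ requires fewer than $m(y-s)$ scores at or below $q_b$. Each has probability at most $e^{-2ms^2}=\delta/2$.

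Outside these events, $q_a\le\theta\le q_b$. The bracket then holds, and every score flagged by $q_b$ is also flagged by $\theta$. □

### A.5 PROOF OF COROLLARY 7

Fix $\zeta>0$ and set $a=b-(\epsilon+2\zeta\sigma)/(1-\epsilon)$, which is positive for large $m$. Theorem 5(i) applies, with

$$g_j(0)=B_j(p)-B_j(p-\epsilon-2\zeta\sigma),\qquad g_j(\epsilon)=B_j(p+\epsilon)-B_j(p-2\zeta\sigma).$$

Take any sequence $t=t_m\in[1,m]$, and pass to a subsequence along which $(t/m-p)/\sigma+\zeta\to\gamma\in[-\infty,\infty]$. Rounding $t$ does not change this limit, because $m\sigma\to\infty$.

If $\gamma=+\infty$, then $g_t(0)\le B_{\lfloor t\rfloor}(p)\to0$. If $\gamma=-\infty$, then $g_t(\epsilon)\le1-B_{\lceil t\rceil}(p-2\zeta\sigma)\to0$. If $\gamma$ is finite, the central limit theorem gives

$$g_t(0)\to\Delta(\gamma),\qquad g_t(\epsilon)\to\Delta(-\gamma),\qquad\Delta(\gamma):=\Phi(\zeta-\gamma)-\Phi(-\zeta-\kappa-\gamma).$$

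When $\kappa=\infty$, this also uses the monotonicity of $B_j$.

For $\gamma\ge0$ we have $|\zeta-\gamma|\le\zeta+\kappa+\gamma$, so $\Delta'(\gamma)\le0$. Therefore $\min\{\Delta(\gamma),\Delta(-\gamma)\}\le\Delta(0)$. Equality is attained by $t=m(p-\zeta\sigma)$. It follows that

$$V_m(a,b,\epsilon)\to\Delta(0)=\Phi(\zeta+\kappa)-\Phi(-\zeta).$$

The right side is continuous and strictly increasing in $\zeta$. It is at most $1/2$ at $\zeta=0$ and tends to 1, so $z$ is unique and positive. For large $m$, the bracket is thus attainable if $\zeta>z$ and unattainable if $0<\zeta<z$. Since $V_m$ is nonincreasing in $a$, Eq. (5) follows. □

### A.6 PROOF OF LEMMA 9

**Part (i).** Generate each score together with a mark indicating whether it is contaminated.

At rates $\boldsymbol\epsilon$, let $X_k$ count the points of sample $k$ that are either contaminated, or clean and below $q_a$. This vector has the stated law. If $F_P(\theta)<a$, then $N(t)\in D$ for some $t<q_a$. Since $X\ge N(t)$ coordinatewise, $X\in D$.

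At rates $\boldsymbol\epsilon'$, let $Y_k$ count the clean points of sample $k$ at or below $q_b$. This vector also has the stated law. If $F_P(\theta)>b$, then $\theta>q_b$, so $N(q_b)\notin D$. Since $Y\le N(q_b)$, we get $Y\notin D$.

**Part (ii).** Let $R_z$ put mass $z$ uniformly on $(-1,0)$ and mass $1-z$ uniformly on $(0,1)$. Suppose sample $k$ has law $R_{z_k}$. Given $N(0)=x$, the law of the data does not depend on $z=(z_1,\dots,z_K)$. Hence there is a $[0,1]$-valued function $\phi_0$ such that

$$\chi(z):=\mathbb P_z[\theta\le0]=\mathbb E_z\,\phi_0(N(0)).$$

In particular $\chi$ is a polynomial, and so is continuous.

Suppose $z_k\in[a,u_k]$ for every $k$, and write $z_k=(1-\epsilon_k)a+\epsilon_kh_k$ with $h_k\in[0,1]$. Take $P=R_{a'}$ with $a'<a$, and $H_k=R_{h_k}$. Sample $k$ then has law $R_{(1-\epsilon_k)a'+\epsilon_kh_k}$, and $\theta\le0$ implies $F_P(\theta)<a$. Letting $a'\uparrow a$ gives $\chi(z)\le\delta_-(a,\boldsymbol\epsilon)$.

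Similarly, suppose $z_k\in[v_k,b]$ for every $k$, and write $z_k=(1-\epsilon_k')b+\epsilon_k'h_k$. Take $P=R_{b'}$ with $b'>b$, so that $\theta>0$ implies $F_P(\theta)>b$. Letting $b'\downarrow b$ gives $1-\chi(z)\le\delta_+(b,\boldsymbol\epsilon')$.

For $k\in I$, use $z_k=u_k$ in the first bound and $z_k=v_k$ in the second. For $k\notin I$, use $z_k=\max\{a,v_k\}$ in both; this value lies in $[a,u_k]\cap[v_k,b]$. Averaging $\phi_0$ over the coordinates outside $I$, under these common binomial laws, gives $\phi$. □

### A.7 PROOF OF THEOREM 10

*Upper bound.* The function $L$ is coordinatewise nonincreasing and $U$ is coordinatewise nondecreasing. So $D=\{x:L(x)\le U(x)\}$ is upward closed. By the definition of $\rho$, we have $L\le\rho$ on $D$ and $U\le\rho$ outside $D$.

Fix the true $\boldsymbol\epsilon\in E$ and apply Lemma 9(i) with $\boldsymbol\epsilon'=\boldsymbol\epsilon$. Let $S_k(x)=\mathbb P[X_k\ge x]$. If $X\in D$, then $\prod_kS_k(X_k)\le L(X)\le\rho$.

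The variables $S_k(X_k)$ are independent, and each is stochastically at least as large as a uniform variable on $(0,1)$. The negative logarithm of a product of $K$ independent uniforms has the $\mathrm{Gamma}(K,1)$ law. Therefore

$$\mathbb P[X\in D]\le\mathbb P[\mathrm{Gamma}(K,1)\ge\log(1/\rho)]=\rho\sum_{i=0}^{K-1}\frac{\log^i(1/\rho)}{i!}.$$

The same argument with lower tails and $U$ bounds $\mathbb P[Y\notin D]$. Adding the two bounds proves the upper bound, which is nondecreasing in $\rho$.

*Lower bound.* Take any rule with failure probability $\delta$. Fix $\boldsymbol\epsilon,\boldsymbol\epsilon'\in E$ and a count vector $x$. Apply Lemma 9(ii) with $a=a(\boldsymbol\epsilon)$ and $b=b(\boldsymbol\epsilon')$. Let $\mu_k,\nu_k$ be the mass functions of $X_k,Y_k$, and put
$$p_k^-=\mathbb P[X_k\ge x_k]>0,\qquad p_k^+=\mathbb P[Y_k\le x_k]>0.$$

For $k\in I$, the ratio $\nu_k/\mu_k$ is increasing. So there is an integer $y^\star\in\{0,\dots,m_k+1\}$ such that

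$$\sum_y\min\Big\{\frac{\mu_k(y)}{p_k^-},\frac{\nu_k(y)}{p_k^+}\Big\}=\frac{\mathbb P[X_k\ge y^\star]}{p_k^-}+\frac{\mathbb P[Y_k<y^\star]}{p_k^+}\ge1. \tag{11}$$

The inequality holds because the first fraction is at least 1 when $y^\star\le x_k$, and the second is at least 1 when $y^\star>x_k$.

In the next display, products are over $k\in I$, and $y$ ranges over the count vectors on those coordinates. Lemma 9(ii) and Eq. (11) give

$$\begin{aligned}\frac\delta{\prod p_k^-}+\frac\delta{\prod p_k^+}&\ge\sum_y\Big[\phi(y)\prod\frac{\mu_k(y_k)}{p_k^-}+(1-\phi(y))\prod\frac{\nu_k(y_k)}{p_k^+}\Big]\\&\ge\sum_y\prod\min\Big\{\frac{\mu_k(y_k)}{p_k^-},\frac{\nu_k(y_k)}{p_k^+}\Big\}\ge1.\end{aligned}$$

This remains valid when $I$ is empty. Restoring the factors outside $I$ can only decrease $\prod p_k^-$ and $\prod p_k^+$, so

$$2\delta\ge\min\Big\{\prod_{k=1}^Kp_k^-,\ \prod_{k=1}^Kp_k^+\Big\}.$$

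For fixed $x$, the first product depends only on $\boldsymbol\epsilon$ and the second only on $\boldsymbol\epsilon'$. Taking the two suprema separately gives $2\delta\ge\min\{L(x),U(x)\}$. Maximizing over $x$ gives $\delta\ge\rho/2$. □

### A.8 PROOF OF COROLLARY 11

Let $\mu,\nu$ be the mass functions of $X\sim\mathrm{Bin}(m,u)$ and $Y\sim\mathrm{Bin}(m,v)$, where $0<u<v<1$. Fix $x$ and put $\tau=\nu(x)/\mu(x)$. For $y\ge x$ we have $\mu(y)\le\sqrt{\mu(y)\nu(y)/\tau}$. For $y\le x$ we have $\nu(y)\le\sqrt{\tau\mu(y)\nu(y)}$. Hence

$$\sqrt{\mathbb P[X\ge x]\,\mathbb P[Y\le x]}\le\sum_y\sqrt{\mu(y)\nu(y)}=\Big(\sqrt{uv}+\sqrt{(1-u)(1-v)}\Big)^m.$$

The base of this power equals $1-\frac12(\sqrt u-\sqrt v)^2-\frac12(\sqrt{1-u}-\sqrt{1-v})^2$. Use $\min\{L,U\}\le\sqrt{LU}$, and bound the factors with $u_k\ge v_k$ by 1. For any specification this gives

$$\rho\le\sup_{\boldsymbol\epsilon,\boldsymbol\epsilon'\in E}\exp\Big(-\frac12\sum_km_k\Big[\sqrt{1-u_k(\boldsymbol\epsilon)}-\sqrt{1-v_k(\boldsymbol\epsilon')}\Big]_+^2\Big). \tag{12}$$

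Now take $(m_1,m_2)=(n,m)$ and $E=\{0\}\times[0,1)$, indexed by the second coordinate. Define $1-b(\epsilon)$ and $1-a(\epsilon)$ as the left and right sides of Eq. (7). The hypotheses ensure $0<a(\epsilon)\le1-\alpha\le b(\epsilon)<1$. For a pair $\epsilon,\epsilon'$ there are two cases.

- At least one of $a(\epsilon)$ and $b(\epsilon')$ is given by its reference term. Then the difference of square roots in Eq. (12) is at least $r_{\rm ref}$ for $k=1$, and $nr_{\rm ref}^2/2=\Lambda$.
- Both are given by their calibration terms. Then $1-u_2=(\sqrt\alpha+r_{\rm cal})^2$ and $1-v_2=(\sqrt\alpha-r_{\rm cal})^2$. The difference for $k=2$ is $2r_{\rm cal}$, and $2mr_{\rm cal}^2=\Lambda$.

Thus $\rho\le e^{-\Lambda}$. Theorem 10 bounds the failure probability by $2(1+\Lambda)e^{-\Lambda}\le\delta$.

For the converse, let $\epsilon\ge4\alpha$ belong to the specification. Then $v_2(\epsilon)\le1-4\alpha\le a(0)=u_2(0)$. Take $x=(n,x_2)$, with $x_2$ an integer median of $\mathrm{Bin}(m,a(0))$. Using rate $0$ in $L$ and rate $\epsilon$ in $U$ gives $L(x)\ge a(0)^n/2$ and $U(x)\ge1/2$. Hence $\delta^\star\ge\rho/2\ge(1-4\alpha)^n/4$. □

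### A.9 PROOF OF PROPOSITION 12

Lemma 9(ii) gives a test between $(X_k)_{k\in I}$ and $(Y_k)_{k\in I}$ with errors at most $\delta_-$ and $\delta_+$. The log likelihood ratio of these laws is $\sum_kw_kx_k$ plus a constant. By the Neyman–Pearson lemma, a randomized threshold test on this sum has neither error larger.

The sum takes finitely many values. So the rejection region of that test can be written as $D=\{x:\sum_kw_kx_k\ge Z\}$, where $Z$ is independent of the data and takes at most two values. Since every $w_k\ge0$, the set $D$ is upward closed, and Lemma 9(i) applies. □
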